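# How Often Must a Neural Filter Be Retrained? Limits of Sample-Wise Filtering in Recursive Gaussian Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how close to the truth a recursively trained model can be held by a sample-wise filter, of the kind that Han et al. (2025) propose against model collapse. Each generation draws $n$ synthetic samples, scores each one separately, and refits to the weighted batch. The filter may be any positive function and may use the true parameter, but it is chosen before the batch is drawn.

Consider the mean of a Gaussian with identity covariance in dimension $d\ge3$, with $n\ge Cd$ and the filter retrained every $k$ generations. We prove that the optimal long-run mean squared error lies between $c\frac dn\min\{k,\sqrt d/\log n\}$ and $C\frac dn\min\{k,\sqrt d\}$. For fixed $d$ and $n\to\infty$ we find both endpoints exactly. The error is asymptotic to $(d-2)/n$ with retraining at every generation, and to $C_d/n$ with a frozen filter. The constant $C_d$ is explicit, and $C_d/d^{3/2}$ tends to about $0.743$. The asymptotic lower bound of order $d^{3/2}/n$ also holds for products of a regular one-parameter exponential family whose statistic has a bounded density.

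## 1 Introduction

### 1.1 The Challenge of Accuracy at a Fixed Sample Size

A generative model that is repeatedly refitted to its own output drifts away from the data it started from. This is **model collapse** (Shumailov et al., 2024). Xu et al. (2025) describe the drift as a random walk, and control it by letting the sample size grow superlinearly. Han et al. (2025) instead insert a neural filter that pulls the estimate toward a reference parameter.

We ask how small an error such a filter can maintain with $n$ samples per generation, given unlimited capacity and a perfect reference. The answer depends on how often it is retrained.

### 1.2 Foundations: Filters and the Filtered Workflow

- **Filter:** a function $g$ that gives a positive score to a single sample.
- **Filtered workflow:** draw $n$ samples from the current model, average their sufficient statistics with weights proportional to $g$, and take the model with that mean.
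- **Retraining period:** the number $k$ of generations for which a filter is used before it is replaced. A filter with $k=\infty$ is **frozen**.

Both extremes occur in Han et al. (2025). Their introductory workflow updates the filter after every generation. Their experiments train it once and then apply it to Gaussian mean estimation.

### 1.3 The Prevailing Guarantees: Convergence Under a Given Contraction

Han et al. (2025) assume that the filter contracts the error and that the noise vanishes, and they deduce convergence and rates. Yi et al. (2025) prove contraction and an error bound for a specific verifier in linear regression, a model also studied by Sheen and Zhou (2026). For Gaussians with accumulating data, Qiao et al. (2026) show that selection can collapse the covariance, and Turgeman and Tirer (2026) characterize how much fresh real data gives consistency.

The balance between selection and sampling noise has also been computed for particular selection rules in quantitative genetics (Lande, 1976) and in evolution strategies (Beyer, 2001). To our knowledge, earlier work neither optimizes the long-run error over all filters nor bounds the cost of infrequent retraining.

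### 1.4 Our Approach: Measuring What a Fixed Filter Can Learn About the Error

A freshly trained filter can push directly against the current error. An old filter must infer the direction of the error from the single sample that it is scoring. We bound the information available to it, and conclude that it needs at least order $\sqrt d/\log n$ generations to remove the noise of one generation.

Several tools come from elsewhere. Russo and Zou (2016) bound selection bias by mutual information, and Touchette and Lloyd (2000) use information to limit feedback control. The Laplace representation in Lemma A.1 is a standard device for self-normalized sums (see Giné et al., 1997; Fuchs et al., 2001). Inverse-square weights go back to Shepard (1968). We also use Le Cam's contiguity (van der Vaart, 1998, Chapters 6–7).

### 1.5 Summary of Contributions

- **The cost of infrequent retraining.** For Gaussian means with $d\ge3$ and $n\ge Cd$, we determine the optimal error for every period, up to a factor of order $\log n$ (Theorems 2.4 and 2.5).
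- **Exact constants.** For fixed $d$ and $n\to\infty$, we prove a lower bound for frozen filters in exponential families under a density condition and an inverse-moment condition. For Gaussian means it is exact (Theorems 2.6 and 2.7).
- **A limit on the contraction condition.** For Gaussian means, the contraction strength of a frozen filter at the true parameter is $O(\log n/\sqrt d)$ (Corollary 2.8).

## 2 Mathematical Modeling and Deduction

### 2.1 Mathematical Modeling

**Assumption 2.1 (Model family).** The models form a regular minimal exponential family with log-partition function $\Phi$. The sufficient statistic $T(X)\in\mathbb R^d$ has a Lebesgue density.

Let $\theta^*$ be the true parameter and $\Sigma=\nabla^2\Phi(\theta^*)$. We standardize the statistic and the error:
$$Y=\Sigma^{-1/2}\big(T(X)-\nabla\Phi(\theta^*)\big),\qquad \mathbf e=\Sigma^{-1/2}\big(\nabla\Phi(\theta)-\nabla\Phi(\theta^*)\big).$$
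Write $\mathbb P_{\mathbf e}$ for the model with error $\mathbf e$. Given independent $X_1,\dots,X_n\sim\mathbb P_{\mathbf e}$, the weighted refit of Han et al. (2025, Algorithm 1) has error
$$\mathbf e'=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac{g(X_i)}{\sum_j g(X_j)}.\tag{1}$$
Iterating (1) with fresh batches gives $\mathbf e_0,\mathbf e_1,\dots$. We assume $\mathbb E|\mathbf e_0|^4<\infty$.

The **Gaussian model** is $N(\theta,I_d)$. There $\mathbf e=\theta-\theta^*$ and $Y_i=\mathbf e+Z_i$ with $Z_i\sim N(0,I_d)$, and we regard $g$ as a function of $Y$.

**Assumption 2.2 (Filters with period $k$).** A filter is any measurable function with values in $(0,\infty)$. At times $0,k,2k,\dots$ a filter is chosen as a measurable function of $n$, $\theta^*$ and the past. It is then used on the next $k$ batches. For $k=\infty$, one deterministic filter, which may depend on $n$ and $\theta^*$, is used throughout.

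The optimal long-run error is
$$R_k(n,d)=\inf\ \liminf_{m\to\infty}\frac1m\sum_{t=1}^m\mathbb E|\mathbf e_t|^2,$$
where the infimum is over all such strategies. All our upper bounds also hold with $\limsup$.

**Remark 2.3.** We do not assume smoothness, symmetry or contraction. The lower bounds therefore cover every network that scores samples separately, whatever its loss function.

### 2.2 Main Theoretical Results

Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Theorem 2.4 (Error under one filter).** In the Gaussian model let $d\ge3$ and $n\ge2$. For every starting point and every filter used for $k<\infty$ consecutive generations,
$$\frac1k\sum_{t=1}^k\mathbb E|\mathbf e_t|^2\ \ge\ c\,\frac dn\min\Big\{k,\frac{\sqrt d}{\log n}\Big\}.$$

**Theorem 2.5 (Retraining period).** In the Gaussian model let $d\ge3$, $n\ge Cd$ and $1\le k\le\infty$. Then
$$c\,\frac dn\min\Big\{k,\frac{\sqrt d}{\log n}\Big\}\ \le\ R_k(n,d)\ \le\ C\,\frac dn\min\{k,\sqrt d\}.$$

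Without a filter, a run started at the truth has $\mathbb E|\mathbf e_t|^2=td/n$. **Over its first $\sqrt d/\log n$ generations, a fixed filter therefore reduces the average error of such a run by at most a constant factor.**

### 2.3 The Exact Asymptotic Error

Let $S=|Y|^2$ under the true model, and for $\rho>d$ put $h_\rho=(\rho/S-1)_+$.

**Theorem 2.6 (Exponential families).** Under Assumption 2.1, if $\mathbb E[1/S]<\infty$, then
$$\liminf_{n\to\infty}nR_\infty(n,d)\ \ge\ \sup_{\rho>d}\ \frac{\rho^2-d^2}{d\,\big\|\mathbb E[h_\rho^2\,YY^\top]\big\|_{\rm op}}.\tag{2}$$
Suppose that $d\ge17$ and that the coordinates of $Y$ are i.i.d. with a bounded density. Then $\mathbb E[1/S]<\infty$, and the right side is at least $c\,d^{3/2}$, with $c>0$ depending only on the law of one coordinate.

**Theorem 2.7 (Exact constants).** In the Gaussian model with fixed $d\ge3$,
$$\lim_{n\to\infty}nR_1(n,d)=d-2,\qquad \lim_{n\to\infty}nR_\infty(n,d)=C_d:=\max_{\rho>d}\frac{\rho^2-d^2}{\mathbb E[(\rho-S)_+^2/S]},$$
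where $S\sim\chi^2_d$. Moreover, with $\zeta\sim N(0,1)$,
$$\lim_{d\to\infty}\frac{C_d}{d^{3/2}}=\max_{z>0}\frac{\sqrt2\,z}{\mathbb E(z-\zeta)_+^2}\approx0.743.$$

### 2.4 The Comparison with the Contraction Framework

Let $\mathbf e+b(\mathbf e)=\mathbb E_{\mathbf e}\mathbf e'$ be the mean update. The contraction condition of Han et al. (2025, Assumption 2.3) implies
$$\big(\mathbf e+b(\mathbf e)\big)^\top P\big(\mathbf e+b(\mathbf e)\big)\le\big(1-c(\mathbf e)\big)\,\mathbf e^\top P\mathbf e\quad\text{for all }\mathbf e,\tag{3}$$
where $P\succ0$ and $c(\cdot)$ is a continuous function with values in $[0,1)$.

**Corollary 2.8.** In the Gaussian model with $n\ge2$, if a frozen filter satisfies (3) for some $P\succ0$, then $c(0)\le C\log n/\sqrt d$.

**Remark 2.9.** The abstract of Han et al. (2025) announces convergence in probability at a constant sample size. This cannot occur for update (1) in the Gaussian model. Choose a unit vector $v$ with $v\cdot\mathbf e\ge0$. With probability at least $\mathbb P(\zeta>\delta)^n$, every sample has $v\cdot Y_i>\delta$, and then $|\mathbf e'|>\delta$. Their theorems assume vanishing noise and are not contradicted.

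## 3 Filter Design

The upper bounds in the Gaussian model use explicit filters.

### 3.1 Frozen Filters

The filter $g(y)=e^{-|y|}$ attains error $Cd^{3/2}/n$. The exact constant is approached as $\varepsilon\downarrow0$ by
$$g_{\rho,\varepsilon}(y)=\Big(\frac{\rho}{|y|^2+\varepsilon}-1\Big)_++\varepsilon e^{-|y|},\tag{4}$$
where $\rho$ is a maximizer in Theorem 2.7. The second term brings the process back after a large excursion.

### 3.2 Retrained Filters

Let $\mathbf e$ be the error at the time of retraining. For a period $k\le\sqrt d$ we use
$$g(y)=e^{-v\cdot y},\qquad v=\mathbf e/\max\{k,|\mathbf e|\}.\tag{5}$$
For the exact constant at $k=1$ we take the same $v$, put $p=\mathbf e-v$, and use
$$g(y)=g_{\rho,\varepsilon}(y-p)\,e^{-v\cdot(y-p)},\tag{6}$$
with $\varepsilon$ small and $\rho$ large.

## 4 Discussion

### 4.1 Theoretical Implications

Contraction and noise cannot be chosen separately, because the same weights produce both. The proof of Theorem 2.7 shows that the optimal frozen design contracts weakly. Near the truth, its limiting contraction factor is $d/\rho=1-\Theta(d^{-1/2})$.

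### 4.2 Practical Applications

In the Gaussian model, long-run error $\epsilon\le1$ takes $O(d/\epsilon)$ samples per generation with continual retraining. A frozen filter requires $n\log n\ge c\,d^{3/2}/\epsilon$.

The gap is visible in dimensions 10 and 25, both of which Han et al. (2025) test. Dropping the positive part in the definition of $C_d$ gives
$$C_d\ge\frac{\rho^2-d^2}{\rho^2/(d-2)-2\rho+d}.\tag{7}$$
Taking $\rho=16$ and $\rho=33$ yields $C_{10}\ge15.6$ and $C_{25}\ge73$. The constants with retraining are 8 and 23.

### 4.3 Limitations

1. A factor of order $\log n$ separates the bounds of Theorem 2.5. Theorem 2.7 removes it for frozen filters only in the limit $n\to\infty$.
2. The matching upper bounds concern Gaussian means and use the true parameter. With an imperfect reference, they bound the distance to that reference. Filter (5) has unbounded scores.
3. We do not cover rules that score a batch jointly, skip updates, or reuse old samples in the refit.

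## 5 Conclusion

### 5.1 Summary

For Gaussian means in the range of Theorem 2.5, and up to a logarithm, the optimal error of sample-wise filtering grows linearly in the retraining period until the period reaches $\sqrt d$. Beyond that point it is comparable to the error of the best frozen filter.

### 5.2 Future Work

It remains to remove the logarithm, and to find exact constants for intermediate periods and for other families.

## A Appendix

### A.1 Proof of Theorem 2.4

**Lemma A.1.** For every filter, $\mathbb E_{\mathbf e}|\mathbf e'|^2\ge\mathbb E_{\mathbf e}\sum_iw_i^2|Y_i|^2$. In the Gaussian model with $d\ge3$, this is at least $(d-2)/n$.

*Proof.* Write $g_1=g(X_1)$. Since $s^{-2}=\int_0^\infty\lambda e^{-\lambda s}d\lambda$, Fubini's theorem and independence give
$$\mathbb E[w_1w_2\,Y_1\cdot Y_2]=\int_0^\infty\lambda\,\big|\mathbb E[g_1e^{-\lambda g_1}Y_1]\big|^2\,(\mathbb Ee^{-\lambda g_1})^{n-2}\,d\lambda\ge0.$$
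This proves the first claim. By Cauchy–Schwarz, $\sum w_i^2|Y_i|^2\ge(\sum|Y_i|^{-2})^{-1}$. Now apply Jensen's inequality and $\mathbb E|\mathbf e+Z|^{-2}\le\mathbb E|Z|^{-2}=1/(d-2)$. ∎

The next lemma is the main step. Its constant does not depend on the dimension or on the filter.

**Lemma A.2.** There is an absolute constant $C_0$ such that the following holds with $L=C_0\log n$. In the Gaussian model fix $n\ge2$, a filter and a point $\mathbf a$. If $(W,\mathbf e)$ has any joint law with $W\sim N(0,I_d)$, then
$$\big|\mathbb E[W\cdot b(\mathbf e)]\big|\le L\,\big(\mathbb E|\mathbf e-\mathbf a|^2\big)^{1/2}.$$

*Proof.* By translating $g$ we may take $\mathbf a=0$. Put $\ell=2+\log n$. We use the standard inequality
$$|\text{mean of }\nu|^2\le2s\,\mathrm{KL}\big(\nu\,\|\,N(0,sI_d)\big).\tag{8}$$

*Step 1: a representation of the drift.* First fix $\mathbf e$. Split $Z_i=Z_i'+Z_i''$ into independent $N(0,I_d/2)$ parts, and put $U_i=\mathbf e+Z_i''$. Given these variables, run independent exponential clocks $\tau_i$ with rates $g(Y_i)$. Let $J$ ring first, and let $J'$ ring second, at time $\Lambda$.

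The conditional probability that $J=i$ is $w_i$, so $b(\mathbf e)=\mathbb EZ_J=2\,\mathbb EZ'_J$.

Let $O=(U_J,Y_{J'},\Lambda)$, with law $\Pi_{\mathbf e}$. Let $q_{\mathbf e}(\lambda)=\mathbb P_{\mathbf e}(\tau_1\le\lambda)$, and let $p_s$ be the $N(0,sI_d)$ density. The density of $(Z'_J,O)$ at $(z,u,y,\lambda)$ is
$$n(n-1)\,p_{1/2}(z)\big(1-e^{-\lambda g(u+z)}\big)\,p_{1/2}(u-\mathbf e)\,p_1(y-\mathbf e)\,g(y)e^{-\lambda g(y)}\big(1-q_{\mathbf e}(\lambda)\big)^{n-2}.\tag{9}$$
Thus the law of $Z_J'$ given $O$ does not depend on $\mathbf e$. Call its mean $\psi(O)$.

The density of this conditional law relative to $N(0,I_d/2)$ is at most $1/\pi(U_J,\Lambda)$, where $\pi(u,\lambda)=\mathbb P(\tau_1\le\lambda\mid U_1=u)$. By (8), $|\psi(O)|^2\le\log(1/\pi(U_J,\Lambda))$. With $\Lambda_i=\min_{j\ne i}\tau_j$,
$$\mathbb E\frac1{\pi(U_J,\Lambda)}=\sum_i\mathbb E\frac{\mathbf 1\{\tau_i<\Lambda_i\}}{\pi(U_i,\Lambda_i)}=n.$$
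By Jensen's inequality, we have for every $\mathbf e$
$$b(\mathbf e)=2\,\mathbb E_{\mathbf e}\psi(O),\qquad\mathbb E_{\mathbf e}|\psi(O)|^2\le\ell.\tag{10}$$

*Step 2: reduction to information.* Let $(W,\mathbf e)$ have any joint law, with $W$ not necessarily Gaussian. Draw $O\sim\Pi_{\mathbf e}$ conditionally independently of $W$. For any law $Q$, (8) and the data processing inequality give
$$\tfrac12\mathbb E\big|\mathbb E[W\mid O]\big|^2\le\mathrm{KL}\big(W\|N(0,I_d)\big)+I(W;O)\le\mathrm{KL}\big(W\|N(0,I_d)\big)+\mathbb E\,\mathrm{KL}(\Pi_{\mathbf e}\|Q).$$
By (10) and Cauchy–Schwarz,
$$\big|\mathbb E[W\cdot b(\mathbf e)]\big|^2\le8\ell\Big(\mathrm{KL}\big(W\|N(0,I_d)\big)+\mathbb E\,\mathrm{KL}(\Pi_{\mathbf e}\|Q)\Big).\tag{11}$$

*Step 3: a change of mean.* For $0\le s\le1$, Hölder's inequality with exponent $\ell$, applied to the Gaussian likelihood ratio, gives
$$q_{s\mathbf e}(\lambda)\le e^{\ell|\mathbf e|^2/2}q_{\mathbf e}(\lambda)^{1-1/\ell}.$$
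Under $\Pi_{\mathbf e}$, the variable $q_{\mathbf e}(\Lambda)$ is the second smallest of $n$ uniforms, so it has mean $2/(n+1)$. By Jensen's inequality,
$$n\,\mathbb E_{\mathbf e}\,q_{s\mathbf e}(\Lambda)\le Ce^{\ell|\mathbf e|^2/2}.\tag{12}$$

*Step 4: small errors.* We claim that
$$\mathrm{KL}(\Pi_{\mathbf e}\|\Pi_0)\le C\ell|\mathbf e|^2\qquad\text{when }\ell|\mathbf e|^2\le1.\tag{13}$$
Up to terms free of $\eta$, the log-density of $\Pi_\eta$ is
$$l(\eta)=-|u-\eta|^2-\tfrac12|y-\eta|^2+(n-2)\log\big(1-q_\eta(\lambda)\big).$$
Fix a unit vector $v$, and put $\zeta=v\cdot Z$ and $q=q_\eta(\lambda)$. Let $f=1-e^{-\lambda g(\eta+Z)}$, so that $0\le f\le1$ and $\mathbb Ef=q$. Then
$$-\partial_v^2\log(1-q)=1-\mathrm{Var}_\nu\zeta,$$
where $\nu$ is the law of $Z$ reweighted by $1-f$.

If $q\ge1/2$, this quantity is at most $2q$. If $q<1/2$, then
$$\mathbb E_\nu\zeta^2\ge1-\mathbb E[f\zeta^2],\qquad(\mathbb E_\nu\zeta)^2\le4(\mathbb E[f\zeta])^2\le2\,\mathbb E[f\zeta^2].$$
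Splitting at $\zeta^2=4\ell$ gives $\mathbb E[f\zeta^2]\le4\ell q+C/n$. In both cases,
$$-\partial_v^2l(\eta)\le C\big(1+n\ell\,q_\eta(\lambda)\big).$$

The score $\nabla l(\mathbf e)$ equals $\mathbb E_{\mathbf e}[2\sum_iZ_i''\mid O]$, so it has mean zero. Taylor's formula now gives
$$\mathrm{KL}(\Pi_{\mathbf e}\|\Pi_0)=-\mathbb E_{\mathbf e}\int_0^1s\,\mathbf e^\top\nabla^2l(s\mathbf e)\,\mathbf e\,ds,$$
and (13) follows from (12).

*Step 5: large errors.* Let $\Pi^{(2)}$ be the law of $O$ for $n=2$ and $\mathbf e=0$. Under it, $q_0(\Lambda)$ has density $2q$ on $[0,1]$. Let $Q_*$ have density proportional to $(1+nq_0(\Lambda))^{-3}$ relative to $\Pi^{(2)}$. The normalizing constant is $\int_0^12q(1+nq)^{-3}dq\le n^{-2}$. By (9), under $\Pi_{\mathbf e}$,
$$\log\frac{d\Pi_{\mathbf e}}{dQ_*}\le3\log\big(1+nq_0(\Lambda)\big)+\tfrac32|\mathbf e|^2+\mathbf e\cdot(2Z_J''+Z_{J'}).$$
The last term has mean at most $C|\mathbf e|\sqrt\ell$, by the usual bound on the maximum of $n$ Gaussians. Jensen's inequality and (12) give, for all $\mathbf e$,
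$$\mathrm{KL}(\Pi_{\mathbf e}\|Q_*)\le C(1+\ell|\mathbf e|^2).\tag{14}$$

*Step 6: conclusion.* Now let $W\sim N(0,I_d)$ and $r=\mathbb E|\mathbf e|^2$. The event $E=\{\ell|\mathbf e|^2>1\}$ has probability $p\le\ell r$. Write
$$\mathbb E[W\cdot b(\mathbf e)]=\mathbb E[W\cdot b(\mathbf e\mathbf 1_{E^c})]+p\,\mathbb E[W\cdot b(\mathbf e)\mid E]-p\,\mathbb E[W\cdot b(0)\mid E].$$
By (11) and (13), the square of the first term is at most $C\ell^2r$.

Given $E$, the law of $W$ has divergence at most $\log(1/p)$ from $N(0,I_d)$. By (11) and (14), the square of each remaining term is at most
$$8\ell p^2\big(\log(1/p)+C+C\ell r/p\big)\le C\ell(p+\ell r)\le C\ell^2r.\qquad∎$$

**Lemma A.3.** In the setting of Lemma A.2, $|\operatorname{div}b|\le L\sqrt d$ everywhere. With $G=n^{-1/2}\sum_iZ_i$,
$$\mathbb E_{\mathbf e}[\mathbf e'\cdot G]=n^{-1/2}\big(d+\operatorname{div}b(\mathbf e)\big).$$

*Proof.* Differentiating the Gaussian density of the batch gives
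$$I_d+\nabla b(\mathbf e)=\sqrt n\,\mathbb E_{\mathbf e}[(\mathbf e'-\mathbf e)G^\top].$$
This is continuous and bounded in $\mathbf e$, because $|\mathbf e'-\mathbf e|\le\max_i|Z_i|$. Taking traces proves the identity.

Next apply Lemma A.2 with $\mathbf e=\mathbf a+\varepsilon W$. Gaussian integration by parts gives $|\mathbb E\operatorname{div}b(\mathbf a+\varepsilon W)|\le L\sqrt d$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.4.* If $L>\sqrt d/2$, Lemma A.1 suffices. Otherwise put $\delta=\max\{1/k,L/\sqrt d\}\le1$.

Let $G_t$ be the vector $G$ of the batch drawn at time $t$. Take an independent $W_0\sim N(0,I_d)$ and define
$$W_{t+1}=(1-\delta)W_t+\sqrt{2\delta-\delta^2}\,G_t.$$
Each $W_t$ is standard Gaussian and is independent of the noise in batch $t$.

Put $m_t=\mathbb E[\mathbf e_t\cdot W_t]$, $r_t=\mathbb E|\mathbf e_t|^2$ and $\bar r=k^{-1}\sum_{t=1}^kr_t$. By Lemma A.3,
$$m_{t+1}\ge(1-\delta)\big(m_t+\mathbb E[W_t\cdot b(\mathbf e_t)]\big)+\frac{\sqrt\delta\,d}{2\sqrt n}.$$
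The bracket vanishes at $t=0$. For $t\ge1$ we have $|m_t|\le\sqrt{dr_t}$, and Lemma A.2 gives $|\mathbb E[W_t\cdot b(\mathbf e_t)]|\le\delta\sqrt{dr_t}$. Summing over $t$, we get for $1\le j\le k$
$$\sqrt{dr_j}\ge m_j\ge\frac{j\sqrt\delta\,d}{2\sqrt n}-2\delta k\sqrt{d\bar r}.$$
Some integer $j\in[k/2,k]$ has $r_j\le2\bar r$. Since $\delta k\ge1$, it follows that
$$4\delta k\sqrt{d\bar r}\ge\frac{k\sqrt\delta\,d}{4\sqrt n}.$$
Hence $\bar r\ge d/(256\,n\delta)$. ∎

### A.2 Proof of Theorem 2.5

Write $\langle f\rangle=\limsup_m m^{-1}\sum_{t\le m}\mathbb Ef_t$ for a long-run average.

**Lemma A.4.** In the Gaussian model suppose that $\log g$ is $M$-Lipschitz. Put
$$u=\frac{g(Y)}{\mathbb E_{\mathbf e}g},\qquad F(\mathbf e)=\mathbb E_{\mathbf e}[uY],\qquad s(\mathbf e)=\mathbb E_{\mathbf e}\big[u^2|Y-F(\mathbf e)|^2\big],$$
and let $\xi=\mathbf e'-F(\mathbf e)$. With constants depending only on $M$, we have $\mathbb Eu^2\le C$, $s\le Cd$, and
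$$|\mathbb E\xi|\le C/n,\qquad\mathbb E|\xi|^4\le Cd^2/n^2,\qquad\mathbb E|\xi|^2\le s(\mathbf e)/n+Cdn^{-3/2}.$$

*Proof.* Gaussian concentration for $\log g$ gives $\mathbb Eu^p\le C(p,M)$ for every real $p$. In particular $|F-\mathbf e|\le\|u\|_2\le C$, and $s\le Cd$.

Write $\xi=N/\bar u$, where $N=n^{-1}\sum u_i(Y_i-F)$ is centered and $\bar u=n^{-1}\sum u_i$. For a unit vector $v$, the Marcinkiewicz–Zygmund inequality gives
$$\|v\cdot N\|_8+\|\bar u-1\|_8\le C/\sqrt n.$$
Jensen's inequality gives $\|1/\bar u\|_8\le C$. Since $\xi-N=N(1-\bar u)/\bar u$, Hölder's inequality yields
$$\|v\cdot\xi\|_4\le C/\sqrt n,\qquad\|v\cdot(\xi-N)\|_2\le C/n.$$
The claims follow, using $\mathbb E|N|^2=s/n$. ∎

**Lemma A.5.** Let $x_{t+1}=F(x_t)+\xi_t$ with $\mathbb E|x_0|^4<\infty$. Suppose that $D\ge1$, $\alpha>0$ and
$$|F(x)|\le|x|-\alpha\min\{|x|/D,1\}.\tag{15}$$
Suppose also that, given the past, $\mathbb E|\xi_t|^4\le\sigma^4$ and $|\mathbb E\xi_t|\le\sigma/\sqrt D$. If $\sigma^2\le cD$, then
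$$\langle|x|^2\rangle\le CD\sigma^2,\qquad\langle|x|^3\rangle\le C(D\sigma^2)^{3/2}.$$
Here $c$ and $C$ depend only on $\alpha$.

*Proof.* Let $r=|x_t|$ and $\Psi=r^3\min\{r/D,1\}$. Then $|F|^4\le r^4-\alpha\Psi$. Expanding $|F+\xi|^4$ gives
$$\mathbb E\big[|x_{t+1}|^4\mid\text{past}\big]\le r^4-\alpha\Psi+\big(4r^3\sigma/\sqrt D+8r^2\sigma^2\big)+3\sigma^4.$$
For $r\ge D$, the bracket is at most $\alpha\Psi/2$ if $c$ is small. For $r<D$, Young's inequality bounds it by $\alpha\Psi/2+CD\sigma^4$.

Telescoping gives $\langle\Psi\rangle\le CD\sigma^4$. Splitting at $r=D$, we obtain
$$\langle r^2\rangle\le(D\langle\Psi\rangle)^{1/2}+\langle\Psi\rangle/D,\qquad\langle r^3\rangle\le(D\langle\Psi\rangle)^{3/4}+\langle\Psi\rangle.$$
Both claims follow because $\sigma^2\le cD$. ∎

**Lemma A.6.** Let $d\ge3$ and $g(y)=e^{-\phi(|y|)}$, where $\phi$ is Lipschitz and $0<m\le\phi'\le M$ almost everywhere. Then the map $F$ of Lemma A.4 satisfies (15) with $D=\sqrt d$ and $\alpha=\alpha(m,M)$.

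*Proof.* By symmetry $F(0)=0$. Let $r=|\mathbf e|>0$, and let $Q$ be the law of $Y$ reweighted by $u$. Under $Q$ and given $|Y|$, the direction $Y/|Y|$ has a von Mises–Fisher law with mean $\mu(r|Y|)\,\mathbf e/r$. Here $\mu=I_{d/2}/I_{d/2-1}$ is a ratio of modified Bessel functions. Their recurrence gives
$$\frac1{\mu(\kappa)}=\frac d\kappa+\frac{I_{d/2+1}(\kappa)}{I_{d/2}(\kappa)}\le\frac d\kappa+1.$$

Thus $F(\mathbf e)$ is a nonnegative multiple of $\mathbf e$. Integration by parts gives $F(\mathbf e)-\mathbf e=\mathbb E_Q\nabla\log g$, so
$$r-|F(\mathbf e)|=\mathbb E_Q\big[\phi'(|Y|)\,\mu(r|Y|)\big]\ge m\,\mathbb E_Q\frac{r|Y|}{d+r|Y|}.$$
Markov's inequality for $|Y|^{-2}$ gives $\mathbb P_{\mathbf e}(|Y|\le c\sqrt d)\le3c^2$. Since $\mathbb Eu^2\le C$, Cauchy–Schwarz gives $Q(|Y|>c\sqrt d)\ge1/2$ for a small $c=c(M)$. This proves (15). ∎

*Proof of Theorem 2.5.* For the lower bound, condition on the past at the start of each block and apply Theorem 2.4. For $k=\infty$, let the horizon in that theorem tend to infinity.

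For the upper bound, first take the frozen filter $e^{-|y|}$. Lemmas A.4–A.6, with $D=\sqrt d$ and $\sigma^2=Cd/n$, give error at most $Cd^{3/2}/n$. This settles $k>\sqrt d$.

For $k\le\sqrt d$ use (5). Given $v$, the increments within a block are i.i.d. and have the form $-v+\xi_t$. By Lemma A.4, a sum of at most $k$ of the $\xi_t$ has $L^4$ norm at most
$$C\sqrt{kd/n}+Ck/n\le C'\sqrt{kd/n}.$$
At the starts of blocks, $x=\mathbf e/k$ therefore satisfies Lemma A.5 with $F(x)=x-x/\max\{1,|x|\}$, $D=\alpha=1$ and $\sigma^2=Cd/(kn)$. So the average of $|\mathbf e|^2$ at these times is at most $Ckd/n$. The same bound holds inside the blocks, since $|\mathbf e-jv|\le|\mathbf e|$ for $j\le k$. ∎

### A.3 Proof of Theorem 2.6

The filters may depend on $n$ in any way, so a central limit theorem is not available. We extract a weak limit of the filters instead. Unmarked expectations are under $\mathbb P_0$, and we pass to subsequences freely.

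We use two standard properties of regular exponential families. Uniformly for bounded $\eta$,
$$\sqrt n\big(d\mathbb P_{\eta/\sqrt n}/d\mathbb P_0-1\big)\to\eta\cdot Y\quad\text{in }L^2(\mathbb P_0).\tag{16}$$
For bounded $\eta_n$, the laws $\mathbb P_{\eta_n/\sqrt n}^{\otimes n}$ and $\mathbb P_0^{\otimes n}$ are mutually contiguous.

Suppose that the left side of (2) is $K<\infty$. Choose filters $g_n$ and horizons $m_n\ge n$ over which the average of $n\mathbb E|\mathbf e_t|^2$ tends to $K$. For $t$ uniform on $\{1,\dots,m_n-1\}$, put $H_n=\sqrt n\,\mathbf e_t$ and $H_n'=\sqrt n\,\mathbf e_{t+1}$. Both have second moment at most $K+o(1)$, and their laws differ by $o(1)$ in total variation. So both converge in law to the same $H$, with $\mathbb E|H|^2\le K$.

*Step 1: no weight dominates.* For large $n$ there is a point $\eta_n$ with
$$|\eta_n|^2+n\mathbb E_{\eta_n/\sqrt n}|\mathbf e'|^2\le2K+1.$$
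By Lemma A.1 and contiguity, under $\mathbb P_0$,
$$\sqrt n\,\mathbf e'=O_P(1),\qquad n\sum_iw_i^2|Y_i|^2=O_P(1).\tag{17}$$
For every $M$ we have $n\mathbb P(S\le M/n)\le M\,\mathbb E[S^{-1};S\le M/n]\to0$. Hence $n\min_i|Y_i|^2\to\infty$ in probability, and (17) implies $\mathbb E\sum_iw_i^2\to0$.

*Step 2: the denominator concentrates.* Rescale $g_n$ so that $\mathbb E\min\{g_n,n\}=1$. Then $\mathbb P(g_n>n)\le1/n$, and Markov's inequality gives
$$\mathbb P\Big(\sum_{i\ge2}g_n(X_i)\le6n\Big)\ge(1-1/n)^{n-1}-\tfrac16\ge\tfrac15.$$
For every $\varepsilon>0$ it follows that
$$\mathbb E\sum_iw_i^2\ge\tfrac15\Big(\frac{\varepsilon}{\varepsilon+6}\Big)^2n\,\mathbb P(g_n>\varepsilon n).$$
Therefore $n\mathbb P(g_n>\varepsilon n)\to0$. Also $n^{-1}\mathbb E\min\{g_n,n\}^2\le\varepsilon+n\mathbb P(g_n>\varepsilon n)$. By Chebyshev's inequality, $\bar g=n^{-1}\sum_ig_n(X_i)\to1$ in probability.

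*Step 3: a limiting filter.* Put $V=g_n(X)Y$. By (17), $n^{-1}\sum|V_i|^2=O_P(1)$. The sum $\sum\min\{|V_i|^2/n,1\}$ is thus bounded in probability, and its variance is at most its mean. So its mean is bounded:
$$\mathbb E\min\{|V|^2,n\}=O(1).\tag{18}$$

Let $u_n=g_n\mathbf 1\{|V|\le\sqrt n\}$. By (18), $u_n|Y|$ converges weakly in $L^2$ to $u|Y|$ for some $u\ge0$. Since $1/|Y|\in L^2$, we have $\mathbb Eu_n\to\mathbb Eu$. Moreover,
$$|\mathbb Eu_n-1|\le\big\|u_n|Y|\big\|_2\,\big\||Y|^{-1}\mathbf 1\{g_n>n\}\big\|_2+\varepsilon n\mathbb P(|V|>\sqrt n)+n\mathbb P(g_n>\varepsilon n).$$
The right side is $O(\varepsilon)+o(1)$, so $\mathbb Eu=1$.

Next, $n^{-1}\sum V_i=\bar g\,\mathbf e'\to0$ in probability. The terms with $|V_i|>\sqrt n$ contribute at most $n^{-3/2}\sum|V_i|^2=o_P(1)$. The rest has mean $\mathbb E[u_nY]$ and variance $O(1/n)$. Hence $\mathbb E[uY]=0$.

Define $A=\mathbb E[uYY^\top]\succeq0$ and $B=\mathbb E[u^2YY^\top]$. Since $Y$ has a density and $\mathbb Eu=1$, we have $B\succ0$.

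*Step 4: the limiting recursion.* Fix $\omega\in\mathbb R^d$ and put $f_n=\sqrt n\,(e^{i\omega\cdot V/\sqrt n}-1)$. By (18), $f_n$ is bounded in $L^2$, and
$$\mathbb E|f_n-iu_n\,\omega\cdot Y|\le C_\omega n^{-1/2}\,\mathbb E\min\{|V|^2,n\}\to0.$$
So $f_n\to iu\,\omega\cdot Y$ weakly in $L^2$.

Let $\chi_n(\eta)=\mathbb E_{\eta/\sqrt n}\,e^{i\omega\cdot V/\sqrt n}$. Then $\chi_n(0)\to1$. By (16), uniformly for bounded $\eta$, we have $n(\chi_n(\eta)-\chi_n(0))\to i\omega^\top A\eta$, and therefore
$$\chi_n(\eta)^n=\chi_n(0)^ne^{i\omega^\top A\eta}+o(1).$$
We also have $|\chi_n(0)|^2=1-\mathrm{Var}(f_n)/n$ and $\mathbb Ef_n\to0$. Weak lower semicontinuity of the norm gives
$$\limsup_n|\chi_n(0)|^{2n}\le e^{-\omega^\top B\omega}.$$

The difference $\sqrt n\,\mathbf e'-n^{-1/2}\sum V_i=(1-\bar g)\sqrt n\,\mathbf e'$ tends to zero in probability. By contiguity this holds under $\mathbb P_{\eta/\sqrt n}$ too, uniformly for bounded $\eta$. Since $H_n$ is tight,
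$$\mathbb Ee^{i\omega\cdot H_n'}=\chi_n(0)^n\,\mathbb Ee^{i(A\omega)\cdot H_n}+o(1).$$
In the limit,
$$\big|\mathbb Ee^{i\omega\cdot H}\big|^2\le e^{-\omega^\top B\omega}\,\big|\mathbb Ee^{i(A\omega)\cdot H}\big|^2.$$
Expanding at $\omega=0$ shows that $\Gamma=\mathrm{Cov}(H)$ satisfies $\Gamma\succeq A\Gamma A+B$.

*Step 5: optimization.* Evaluate this inequality on an orthonormal eigenbasis of $A$. Since $B\succ0$, every eigenvalue of $A$ is less than 1, and
$$K\ge\operatorname{tr}\Gamma\ge\mathbb E\big[u^2\,Y^\top(I_d-A^2)^{-1}Y\big].$$
Let $a=\operatorname{tr}A/d\in[0,1)$ and $\rho>d$. Then $0<\rho-da=\mathbb E[u(\rho-S)]\le\mathbb E[uh_\rho S]$. By Cauchy–Schwarz and $\operatorname{tr}A^2\ge da^2$,
$$(\rho-da)^2\le K\,\mathbb E\big[h_\rho^2\,Y^\top(I_d-A^2)Y\big]\le K\,d(1-a^2)\,\big\|\mathbb E[h_\rho^2YY^\top]\big\|_{\rm op}.$$
The identity $(\rho-da)^2=(\rho^2-d^2)(1-a^2)+(d-\rho a)^2$ now proves (2).

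*Step 6: product families.* Here constants depend on the law of one coordinate, which has all moments. Form $m=\lfloor d/17\rfloor$ disjoint blocks of 17 coordinates, with squared norms $S_j$. A bounded density gives $\mathbb ES_j^{-8}<\infty$. Since $1/S\le m^{-2}\sum_j1/S_j$, we get $\|1/S\|_8\le C/d$.

For $\rho=d+\sqrt d$ and a unit vector $v$,
$$\mathbb E[h_\rho^2(v\cdot Y)^2]\le\|\rho-S\|_8^2\,\|1/S\|_8^2\,\|v\cdot Y\|_4^2\le C/d.$$
Since $\rho^2-d^2\ge2d^{3/2}$, the claim follows. ∎

### A.4 Proof of Theorem 2.7

*Lower bounds.* Lemma A.1 gives $nR_1\ge d-2$. Put $N(\rho)=\mathbb E[h_\rho^2S]=\mathbb E[(\rho-S)_+^2/S]$. By rotational symmetry, the denominator in (2) equals $N(\rho)$. Hence $\liminf nR_\infty\ge C_d$.

*The maximizer.* The ratio $(\rho^2-d^2)/N(\rho)$ is continuous. It tends to $0$ as $\rho\downarrow d$ and to $d-2$ as $\rho\to\infty$. It is at least the right side of (7), which exceeds $d-2$ for large $\rho$. So a maximizer $\rho$ exists.

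Put $a_*=\mathbb E[h_\rho S]/(d\,\mathbb Eh_\rho)$. We have $N'=2\mathbb Eh_\rho$ and $N=(\rho-da_*)\mathbb Eh_\rho$. The first-order condition $2\rho N=(\rho^2-d^2)N'$ therefore gives $a_*=d/\rho$. Consequently
$$\frac{N(\rho)}{(\mathbb Eh_\rho)^2(1-a_*^2)}=\frac{(\rho-da_*)^2}{N(\rho)(1-a_*^2)}=C_d.\tag{19}$$

*The frozen upper bound.* Fix $d$ and $\varepsilon$, and let $g=g_{\rho,\varepsilon}$. Constants may now depend on $d$, $\rho$ and $\varepsilon$. This filter satisfies Lemma A.6, so Lemmas A.4 and A.5 give
$$\langle|\mathbf e|^2\rangle=O(1/n),\qquad\langle|\mathbf e|^3\rangle=O(n^{-3/2}).$$

The map $F$ is smooth, with $F(0)=0$ and $\nabla F(0)=aI_d$, where $a=\mathbb E[gS]/(d\,\mathbb Eg)$. By (15), $a<1$ and $|F(\mathbf e)|\le|\mathbf e|$. Thus $|F(\mathbf e)|^2\le a^2|\mathbf e|^2+C|\mathbf e|^3$ everywhere, and Lemma A.4 gives
$$\mathbb E_{\mathbf e}|\mathbf e'|^2\le a^2|\mathbf e|^2+s(\mathbf e)/n+C\big(|\mathbf e|^3+|\mathbf e|/n+n^{-3/2}\big).$$
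The function $s$ is bounded and is continuous at $0$. Averaging over time, we obtain
$$\limsup_{n\to\infty}n\langle|\mathbf e|^2\rangle\le\frac{s(0)}{1-a^2}=\frac{\mathbb E[g^2S]}{(\mathbb Eg)^2(1-a^2)}.\tag{20}$$
For $\varepsilon\le1$ we have $g\le\rho/S+1$, and $\mathbb E[1/S]<\infty$. By dominated convergence, the right side of (20) tends to (19) as $\varepsilon\to0$.

*The retrained upper bound.* With filter (6), the reweighted density of $Y$ is proportional to $g_{\rho,\varepsilon}(y-p)e^{-|y-p|^2/2}$. So $F(\mathbf e)=p$, and $|p|=(|\mathbf e|-1)_+$. Thus (15) holds with $D=\alpha=1$, and $F$ vanishes near $0$.

The logarithms of these filters are Lipschitz uniformly in $\mathbf e$. The argument for (20) therefore applies with $a=0$ and $g=g_{\rho,\varepsilon}$. Letting $\varepsilon\to0$ and then $\rho\to\infty$ gives
$$\limsup_{n\to\infty} nR_1\le\frac{\mathbb E[1/S]}{(\mathbb E[1/S])^2}=d-2.$$

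*Large dimension.* Write $\rho=d+z\sqrt{2d}$. The central limit theorem and uniform integrability give $N(\rho)\to2\,\mathbb E(z-\zeta)_+^2$. By monotonicity, the convergence is uniform for bounded $z\ge0$. Hence, uniformly for such $z$,
$$\frac{\rho^2-d^2}{d^{3/2}N(\rho)}\to\frac{\sqrt2\,z}{\mathbb E(z-\zeta)_+^2}.$$
Since $\mathbb P(S\le d)\ge1/2$, we have $N(\rho)\ge(\rho-d)^2/(2d)$. The left side is therefore at most $2d^{-1/2}+2\sqrt2/z$ for every $z>0$. So for large $d$ the maximizers stay in a compact subset of $(0,\infty)$, and the stated limit follows. ∎

### A.5 Proof of Corollary 2.8

Condition (3) forces $b(0)=0$. Linearizing at $0$, the matrix $M=I_d+\nabla b(0)$ satisfies $M^\top PM\preceq(1-c(0))P$. Every eigenvalue of $M$ thus has modulus at most $\sqrt{1-c(0)}$, so $\operatorname{tr}M\le d(1-c(0)/2)$. Lemma A.3 gives $\operatorname{tr}M\ge d-L\sqrt d$. Hence $c(0)\le2L/\sqrt d$. ∎
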